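# NONCONVEX OPTIMIZATION WITH A BLACK-BOX CONVEX CONSTRAINT TAKES $n\epsilon^{-4}$ FUNCTION VALUES, UP TO A LOGARITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many function values are needed, in high dimension $n$, to find an $\epsilon$-stationary point of a smooth nonconvex objective under a general black-box convex constraint. If the constraint is absent or the objective is linear, $\mathcal O(n\epsilon^{-2})$ values suffice. We prove that the two difficulties multiply: every randomized algorithm needs $\Omega(n\epsilon^{-4}/\log(1/\epsilon))$ constraint values. This holds even when the values are exact, the constraint is a maximum of affine functions, the Slater margin is constant, and polynomially many objective gradients are free. Moreover, no polynomial mini-batch size brings the iteration count below $\Omega(\epsilon^{-4})$. A proximal penalty method matches the iteration bound, and matches the query bound up to the logarithm.

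**Index Terms**— Zeroth-Order Optimization, Black-Box Constraints, Oracle Complexity, Lower Bounds

## 1. INTRODUCTION

Zeroth-order (ZO) methods are used when a problem is accessible only through a simulator or an experiment. We study

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad h(x)\le 0, \tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is a known compact convex set, $f$ is smooth and possibly nonconvex, and $h$ is convex and Lipschitz. Both functions are black boxes. A system of convex constraints $h_i\le0$ takes this form, with $h=\max_i h_i$, when the simulator reports only the worst violation or only pass/fail.

Dong et al. [1], building on [2], ask whether black-box convex constraints can be handled with few iterations that are also cheap. They report $\mathcal O(\epsilon^{-2})$ iterations for a mini-batch method, ZO-SPLM. That method observes every $h_i$ separately, and its constants depend on the number of constraints and on a linear independence condition.

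For a general convex constraint, the available rates are worse. Subgradient methods on an exact penalty need $\mathcal O(\epsilon^{-4})$ subgradients [3, 4]. Computing projections from membership tests [5] costs $\tilde{\mathcal O}(n^2)$ queries in each of $\mathcal O(\epsilon^{-2})$ iterations.

Existing lower bounds do not explain this loss. The bounds for smooth problems [6, 7] and for projection calls [8] are $\Omega(\epsilon^{-2})$. The closest result in rate is Kornowski's $\Omega(\delta^{-1}\epsilon^{-3})$ gradient bound for Goldstein stationarity [9], which concerns general nonsmooth nonconvex functions. Dimension-dependent ZO bounds are known for convex problems [10] and for nonconvex problems without black-box constraints [11, 12]. Table 1 summarizes the constrained results.

**Table 1:** Nonconvex objectives under convex constraints

| Result | Constraint feedback | Upper bound | Lower bound |
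|---|---|---|---|
| [1] | all $h_i(x)$, with regularity | $\mathcal O(\epsilon^{-2})$ iterations | – |
| [8] | projection | $\mathcal O(\epsilon^{-2})$ | $\Omega(\epsilon^{-2})$ |
| This work | subgradient | $\mathcal O(\epsilon^{-4})$, as in [3, 4] | $\Omega(\epsilon^{-4})$ |
| This work | $h(x)$ | $\mathcal O(n\epsilon^{-4})$ | $\Omega(n\epsilon^{-4}/\log\frac1\epsilon)$ |
| This work | pass/fail | $\mathcal O(n\epsilon^{-4}\log\frac n\epsilon)$ | $\Omega(n\epsilon^{-4}/\log\frac1\epsilon)$ |

The remaining question is whether convexity and strict feasibility alone allow the unconstrained rate. We show that they do not. Our contributions are: 1) an $\Omega(n\epsilon^{-4}/\log(1/\epsilon))$ query bound for all randomized algorithms with exact values, and 2) an $\Omega(\epsilon^{-4})$ iteration bound that survives mini-batching and access to separating hyperplanes. Both extend to the KKT criterion of [1] and to weakly convex optimization. The matching algorithm is assembled from known tools and is included to establish tightness.

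## 2. A MATCHING ALGORITHM

The problem is normalized as in Assumption 1 below. Write $h_+=\max\{h,0\}$ and define the penalty $\varphi=12h_+$. With $\Delta_1,\dots,\Delta_n$ independent and uniform on the unit sphere, let

$$\widehat\nabla\varphi(x)=\frac1{2\epsilon}\sum_{l=1}^n\big[\varphi(x+\epsilon\Delta_l)-\varphi(x-\epsilon\Delta_l)\big]\Delta_l . \tag{2}$$

This is the average of $n$ symmetric two-point estimators [13]. Algorithm 1 linearizes $f$ and solves each proximal subproblem by the averaged stochastic gradient method of [14].

**Algorithm 1** Zeroth-order proximal penalty method

1. Input $\epsilon\in(0,1)$. Set $T=\lceil\epsilon^{-2}\rceil$ and $z^0=0$.
2. For $t=0,\dots,T-1$:
   - Compute the forward-difference gradient $g^t$ of $f$ at $z^t$ with step $\epsilon/\sqrt n$. Set $x^1=z^t$.
   - For $i=1,\dots,T$, set $x^{i+1}=\Pi_{\mathcal X}\big(x^i-\frac1{i+1}[g^t+2(x^i-z^t)+\widehat\nabla\varphi(x^i)]\big)$.
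   - Set $z^{t+1}=\frac{2}{T(T+1)}\sum_{i=1}^T i\,x^i$.
3. Draw $z$ uniformly from $z^0,\dots,z^{T-1}$ and return $z/(1+4h_+(z))$.

## 3. COMPLEXITY ANALYSIS

### 3.1. Assumptions and $\epsilon$-Stationarity

**Assumption 1.** *The set $\mathcal X$ contains $0$ and lies in the unit ball. On the ball $\Omega$ of radius $2$ centered at $0$:*

- *$\|\nabla f\|\le1$ and $\nabla f$ is $1$-Lipschitz;*
- *$h$ is convex and $1$-Lipschitz, and $h(0)\le-1/4$.*

Queries may be made anywhere in $\Omega$, feasible or not. A *round* is a batch of queries submitted together, such as one mini-batch iteration. Let $K=\{x\in\mathcal X:h(x)\le0\}$, and for $x\in\mathcal X$ let

$$\mathcal G(x)=\max_{v\in K}\langle\nabla f(x),x-v\rangle .$$

**Definition 1.** *A point $x$ is $\epsilon$-stationary if $x\in K$ and $\mathcal G(x)\le\epsilon$.*

**Remark 1.** The function $\mathcal G$ is the Frank–Wolfe gap [15], and it is $3$-Lipschitz on $\mathcal X$. By convexity of $h$, for $z\in\mathcal X$ and $\theta\ge h_+(z)$,

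$$\frac z{1+4\theta}\in K,\qquad \mathcal G\Big(\frac z{1+4\theta}\Big)\le\mathcal G(z)+12\theta. \tag{3}$$

Requiring exact feasibility therefore changes only constants.

### 3.2. Main Results

**Theorem 1.** *Under Assumption 1, Algorithm 1 returns $x\in K$ with $\mathbb E\,\mathcal G(x)=\mathcal O(\epsilon)$. It uses $\mathcal O(n\epsilon^{-2})$ values of $f$ and $\mathcal O(n\epsilon^{-4})$ values of $h$, in $\mathcal O(\epsilon^{-4})$ rounds. If constraint queries also return subgradients, $\mathcal O(\epsilon^{-4})$ of them suffice. If they return only pass/fail, $\mathcal O(n\epsilon^{-4}\log(n/\epsilon))$ suffice.*

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon\le c$. Consider a randomized algorithm that makes at most $Q$ queries in total, where an objective query returns both $f(x)$ and $\nabla f(x)$. Suppose it finds an $\epsilon$-stationary point with probability at least $1/2$ whenever Assumption 1 holds and $h$ is a maximum of at most $\epsilon^{-4}$ affine functions.*

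*(a) If $n\ge C\epsilon^{-6}\log(Q/\epsilon)$ and a constraint query returns $h(x)$ exactly, then the worst-case number of constraint queries is at least*

$$\frac{c\,n}{\epsilon^{4}\log(1/\epsilon)}.$$

*(b) If $n\ge C\epsilon^{-10}\log(Q/\epsilon)$, then the worst-case number of rounds is at least $c\,\epsilon^{-4}$. This holds even if a constraint query also returns a subgradient of $h$.*

Part (a) covers pass/fail feedback, and part (b) covers separation oracles. Some condition on $n$ is unavoidable, because $\tilde{\mathcal O}(n^2\epsilon^{-2})$ is the better bound when $n\ll\epsilon^{-2}$. Theorems 1 and 2 are proved in Appendices A and D.

**Corollary 1.** *Up to constants, the bounds of Theorem 2 also hold for these two tasks:*

1. *Finding $x\in\mathcal X$ for which some multipliers $y\ge0$ make the three KKT residuals of [1, Definition 1] at most $\epsilon$ in expectation. Here the constraints $h_i$ are the affine pieces of $h$, and the residuals are*
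$$\operatorname{dist}\Big(0,\nabla f(x)+\sum_i y_i\nabla h_i(x)+N_{\mathcal X}(x)\Big),\qquad \big\|(h_i(x)_+)_i\big\|,\qquad \Big|\sum_i y_ih_i(x)\Big|.$$
2. *Given values of a $1$-weakly convex, $13$-Lipschitz function $F$, finding $z\in\mathcal X$ within distance $\epsilon$ of $\hat z=\arg\min_{x\in\mathcal X}\{F(x)+\|x-z\|^2\}$.*

*Proof.* In the first task, the residuals sum to at most $6\epsilon$ with probability at least $1/2$. Convexity bounds $\mathcal G(x)$ by twice the first residual plus the third. Then (3) with $\theta=6\epsilon$ gives an $84\epsilon$-stationary point.

In the second task, take $F=f+\varphi$. Optimality of $\hat z$ gives $\mathcal G(\hat z)+\varphi(\hat z)\le4\epsilon$. Hence $\mathcal G(z)+\varphi(z)\le19\epsilon$. One further query and (3) give a $19\epsilon$-stationary point. □

## 4. THE HARD INSTANCE

The instance has $N\asymp\epsilon^{-2}$ stages, each with $N$ affine constraints. Hiding successive stages in random directions is a standard device [16, 17, 7]. The difficulty here is to keep the constraint convex. We use three mechanisms.

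1. **Averaging.** Each constraint of stage $t+1$ is the average of the constraints of stage $t$, lowered slightly, plus terms in hidden directions. It stays invisible until the objective discloses one of those directions.
2. **Disclosure.** The objective does so only near a point determined by the average of all $N$ normals of stage $t$.
3. **Uniform multipliers.** A block of variables absent from the objective forces the multipliers within each stage to be nearly uniform. A few constraints therefore cannot replace the average.

### 4.1. Construction

Let $R$ be a large absolute constant, and let $N$ be large compared with $R$. Put

$$\rho=N^{-1/2},\qquad \eta=\rho/R,\qquad d=\lfloor (n-1)/4\rfloor .$$

Write $x=(\tau,w,s,z,\omega)\in\mathbb R\times(\mathbb R^d)^4$. Leftover coordinates are ignored by $f$ and $h$, and are zero on $\mathcal X$. Before normalization,

$$\mathcal X=\{0\le\tau\le R^3,\ \ \|z\|\le R,\ \ \|w\|,\|s\|,\|\omega\|\le R^2\}.$$

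**Random data.** Stage $t\in\{1,\dots,N\}$ consists of vectors $u_t,u_t'$ and $a_{t,j},b_{t,j}$ for $j=1,\dots,N$. All are independent $\mathcal N(0,I_d/d)$. Define

$$w_t=\langle u_t,w\rangle,\quad s_t=\langle u'_t,s\rangle,\quad \bar a_t=\frac1N\sum_ja_{t,j},\quad p_t=\frac1N\sum_jb_{t,j},\quad P_t=\sum_{i\le t}p_i .$$

Let $U,U',A,B$ be the matrices whose columns are the four kinds of vectors. Let $\mathcal E$ be the event that each of them satisfies $\|M^\top M-I\|\le\rho$. For $d\ge36N^3$ and large $N$, the Gaussian singular value bounds [18] give $\Pr(\mathcal E)\ge0.99$. On $\mathcal E$,

$$\big(\langle p_t,p_i\rangle\big)_{t,i}=\rho^2(I+E),\qquad\|E\|\le\rho. \tag{4}$$

**Constraint.** Define the linear functions $\ell_0=m_0=0$ and

$$m_t=\sum_{i\le t}\big(\rho w_i-\langle p_i,z\rangle\big),\qquad \ell_{t,j}=m_{t-1}+\rho w_t-\langle b_{t,j},z\rangle-\langle a_{t,j}-\bar a_t,\omega\rangle .$$

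Thus $m_t$ is the average of $\ell_{t,1},\dots,\ell_{t,N}$. Set

$$h(x)=\max\Big\{0,\ \max_{t,j}\big(\ell_{t,j}-2t\rho^3-j\rho^5\big)\Big\}-\tau. \tag{5}$$

**Objective.** Fix two smooth scalar functions:

- $\sigma$ is nondecreasing, equals the identity on $[-1,1]$, and has zero derivative outside $(-2,2)$;
- $\chi$ takes values in $[0,1]$, equals $1$ on $[0,1/8]$, and vanishes on $[1/4,\infty)$.

For $q=(q',q'')\in\mathbb R^2$, put

$$\beta(r)=1-(1-r)_+^2,\qquad \psi(q)=\beta(\|q\|)\big(q'+\sigma(q'')\big),\qquad \tilde\psi(q)=\big(1-\chi(\|q\|/\rho^2)\big)\psi(q).$$

With $q_t=(w_t,s_t)/\eta$ and $\chi_t(z)=\chi(\|z-P_t\|/\rho)$, define

$$f(x)=\tau+\tfrac12\|z\|^2-\rho\eta\sum_{t=1}^N\Big[\tilde\psi(q_t)+\chi_{t-1}(z)\,\sigma(s_t/\eta)\Big]. \tag{6}$$

### 4.2. Two Lemmas

The first lemma locates every approximately stationary point. It is proved in Appendix B.

**Lemma 1.** *On $\mathcal E$, every $x\in K$ with $\mathcal G(x)\le\rho$ satisfies $\|z-P_N\|\le\rho/4$. After a fixed translation and rescaling, the instance satisfies Assumption 1 and $\mathcal G$ is divided by an absolute constant $C_0\ge2$.*

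The second lemma shows that a maximum reveals an average slowly. In it, $\mathbb E\|\sum_jb_j\|^2=Nd$, so learning a constant fraction of the sum takes $\Omega(Nd/\log N)$ queries. It plays the role of an exact-value lower bound for convex problems, as in [10]. A self-contained proof is in Appendix C.

**Lemma 2.** *Let $N\ge3$, and let $b_1,\dots,b_N$ be independent $\mathcal N(0,I_d)$. A deterministic algorithm makes adaptive queries $(z,o)\in\mathbb R^d\times\mathbb R^N$. Each returns $\max_j(o_j+\langle b_j,z\rangle)$ and the least maximizing index. Let $\mathcal F_k$ be generated by the first $k$ answers, and let $S_k=\mathbb E[\sum_jb_j\mid\mathcal F_k]$. Then*

$$\mathbb E\|S_k\|^2\le160\,k\log N .$$

*Moreover, for every $\mathcal F_k$-measurable unit vector $v$ and every $r>0$,*

$$\Pr\Big(\Big\langle \sum_jb_j-S_k,\,v\Big\rangle\ge r\ \Big|\ \mathcal F_k\Big)\le e^{-r^2/(2N)} .$$

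## 5. CONCLUSION

In high dimension, a general black-box convex constraint raises the cost of smooth nonconvex ZO optimization from $\mathcal O(n\epsilon^{-2})$ to $n\epsilon^{-4}$ values, up to a factor $\log(1/\epsilon)$. The optimal iteration count with polynomial mini-batches is $\Theta(\epsilon^{-4})$. An $\epsilon^{-2}$ rate must therefore rely on more structure, such as the separate constraint values used in [1], to which our lower bounds do not apply. The logarithmic gap and the complexity in moderate dimension are not settled here.

## A. PROOF OF THEOREM 1

Let $\varphi_\epsilon(x)$ be the average of $\varphi$ over the ball of radius $\epsilon$ around $x$. It is convex and $12$-Lipschitz, and $\varphi\le\varphi_\epsilon\le\varphi+12\epsilon$. A single symmetric two-point estimator has mean $\nabla\varphi_\epsilon(x)$ and second moment $\mathcal O(n)$ [13]. Hence (2) has the same mean and second moment $\mathcal O(1)$. Also $\|g^t-\nabla f(z^t)\|\le\epsilon/2$.

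**Inner loop.** Let $\hat z^t$ minimize

$$M(x)=\langle g^t,x-z^t\rangle+\|x-z^t\|^2+\varphi_\epsilon(x)$$

over $\mathcal X$. Nonexpansiveness of the projection and strong convexity give

$$\mathbb E[M(x^i)-M(\hat z^t)]\le\tfrac{i-1}2\,\mathbb E\|x^i-\hat z^t\|^2-\tfrac{i+1}2\,\mathbb E\|x^{i+1}-\hat z^t\|^2+\tfrac{\mathcal O(1)}{i+1}. \tag{7}$$

Multiplying by $i$ and summing yields $\mathbb E[M(z^{t+1})-M(\hat z^t)]=\mathcal O(\epsilon^2)$.

**Outer loop.** Let $F=f+\varphi_\epsilon$. Smoothness and Young's inequality give $F(x)\le f(z^t)+M(x)+\epsilon^2/8$. Strong convexity gives $M(\hat z^t)\le\varphi_\epsilon(z^t)-\|\hat z^t-z^t\|^2$. Thus

$$\mathbb EF(z^{t+1})\le\mathbb EF(z^t)-\mathbb E\|\hat z^t-z^t\|^2+\mathcal O(\epsilon^2).$$

Since $F(0)-\min_{\mathcal X}F=\mathcal O(1)$, a uniformly drawn index satisfies $\mathbb E\|\hat z^t-z^t\|=\mathcal O(\epsilon)$.

**Stationarity.** For $v\in K$, optimality of $\hat z^t$ gives

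$$\langle g^t+2(\hat z^t-z^t),\hat z^t-v\rangle+\varphi_\epsilon(\hat z^t)\le\varphi_\epsilon(v)\le12\epsilon .$$

Therefore $\mathcal G(z^t)+\varphi(z^t)\le17\|\hat z^t-z^t\|+13\epsilon$, and (3) proves the guarantee. The query and round counts are immediate.

**Other feedback.** With subgradients, replace (2) by one subgradient of $\varphi$, and replace $\varphi_\epsilon$ by $\varphi$.

With pass/fail feedback, let $\gamma$ be the gauge of $\{x\in\Omega:h(x)\le0\}$. This set contains the ball of radius $1/4$. Hence $h'=(\gamma-1)/4$ satisfies Assumption 1 and defines the same $K$. Bisection on the segment $[0,x]$ overestimates $h'_+(x)$ by at most $\epsilon^3/n$ using $\mathcal O(\log(n/\epsilon))$ tests. This changes (2) by $\mathcal O(\epsilon^2)$ and adds $\mathcal O(\epsilon^2)$ to (7). Inequality (3) accepts an overestimate, so the rest of the proof is unchanged. □

## B. PROOF OF LEMMA 1

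Assume $\mathcal E$. Constants in $\mathcal O(\cdot)$ are independent of $R$, $N$ and $d$.

### B.1. Regularity

If $r=\|q\|<1$, then $\psi(q)=\beta(r)(q'+q'')$, where $\beta\ge r$ and $0\le r\beta'\le\beta$. Differentiating gives $\partial_2\psi\ge\beta/2$ and $|\partial_1\psi|\le(1+\sqrt2)\beta$. Consequently,

$$\begin{aligned}\|q\|<1&\ \Longrightarrow\ \|q\|\le2\,\partial_2\psi,\quad|\partial_1\psi|\le5\,\partial_2\psi,\\ \|q\|\ge1&\ \Longrightarrow\ \partial_1\psi=1,\quad\partial_2\psi=\sigma'(q'')\ge0.\end{aligned} \tag{8}$$

The gradient of $\psi$ is bounded and Lipschitz. Near $0$ we have $\psi=\mathcal O(r^2)$ and $\nabla\psi=\mathcal O(r)$. So $\nabla\tilde\psi$ is bounded and Lipschitz uniformly in $\rho$, and $\|\nabla\tilde\psi-\nabla\psi\|=\mathcal O(\rho^2)$.

By (4), the functions $\chi_t$ have disjoint supports. The matrices $U$ and $U'$ have norm at most $2$. It follows from (6) that $\nabla f$ is $\mathcal O(R)$-Lipschitz and $\|\nabla f\|\le\|z\|+\mathcal O(1)$.

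Each affine piece of $h$ has squared gradient norm at most $1+4(1+\rho)\le9$. Let $\hat x=(R^3,0,0,0,0)$ and $D=4R^3/3$. Then $\mathcal X$ lies within distance $D$ of $\hat x$, and $h(\hat x)=-R^3$. Hence $h(\hat x+D\,\cdot)/(3D)$ and $f(\hat x+D\,\cdot)/C_0$ satisfy Assumption 1 for a constant $C_0$ that depends only on $R$.

### B.2. Multipliers

Let $x\in K$ have $\mathcal G(x)\le\rho$. Write $x=(\tau,x')$, and let $\mathcal X'$ be the product of the four balls. Let $H=\max\{\ell_0,\max_{t,j}\ell_{t,j}\}$. Let $F(x')$ be $f-\tau$ with $\tilde\psi$ replaced by $\psi$.

The offsets in (5) are at most $3\rho$, so $\tau\ge H(x')-3\rho$. For every $v\in\mathcal X'$ we have $0\le H(v)\le6R^2\le R^3$, so $(H(v),v)\in K$. Replacing $\tilde\psi$ by $\psi$ changes the gradient by $\mathcal O(\rho^2)$. For $N$ large compared with $R$, we obtain

$$H(x')+\max_{v\in\mathcal X'}\big[\langle\nabla F(x'),x'-v\rangle-H(v)\big]\le5\rho .$$

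By the minimax theorem, there is a convex combination $\ell=\lambda_0\ell_0+\sum_{t,j}\lambda_{t,j}\ell_{t,j}$ such that, with $g=\nabla F(x')+\nabla\ell$,

$$\big[H(x')-\ell(x')\big]+\sum_{\nu\in\{w,s,z,\omega\}}\big[R_\nu\|g_\nu\|+\langle g_\nu,\nu\rangle\big]\le5\rho. \tag{9}$$

Here $R_\nu$ is the radius of block $\nu$. All five brackets are nonnegative.

For $t\ge1$, define

$$\lambda_t=\sum_j\lambda_{t,j},\qquad Y_t=\sum_{i\ge t}\lambda_i,\qquad\xi_{t,j}=\lambda_{t,j}-\lambda_t/N .$$

The sequence $Y$ is nonincreasing and lies in $[0,1]$. Direct substitution gives

$$\ell=\sum_t\lambda_tm_t-\langle B\xi,z\rangle-\langle A\xi,\omega\rangle,\qquad\sum_t\lambda_tm_t=\sum_tY_t\big(\rho w_t-\langle p_t,z\rangle\big).$$

Put $S=H(x')-\sum_t\lambda_tm_t$. Each $m_t$ is an average of pieces of $H$, so $S\ge0$. We now examine the blocks in turn.

**The block $\omega$.** Here $g_\omega=-A\xi$. Adding its bracket to the first bracket of (9) gives

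$$S+\langle B\xi,z\rangle+R^2\|A\xi\|\le5\rho .$$

Since $\|z\|\le R$, $\|B\xi\|\le2\|\xi\|$ and $\|A\xi\|\ge\|\xi\|/2$,

$$S\le5\rho,\qquad\|\xi\|=\mathcal O(\rho/R^2). \tag{10}$$

**The block $s$.** Here $g_s=-\rho U'e$, where

$$e_t=\partial_2\psi(q_t)+\chi_{t-1}(z)\,\sigma'(s_t/\eta)\ge0 .$$

We have $e_t=0$ whenever $|s_t|\ge2\eta$. Thus $|\langle g_s,s\rangle|\le2\rho\eta\sqrt N\|e\|=2\rho\|e\|/R$. Since $\|g_s\|\ge\rho\|e\|/2$, inequality (9) gives

$$\|e\|=\mathcal O(R^{-2}). \tag{11}$$

**The block $z$.** Here $g_z=z-z^\circ$, where

$$z^\circ=\sum_tY_tp_t+B\xi+\rho\eta\sum_t\sigma(s_t/\eta)\nabla\chi_{t-1}(z).$$

The last term has norm $\mathcal O(\rho/R)$ because the supports are disjoint. In particular $\|z^\circ\|\le3$, so $\langle g_z,z\rangle\ge-3\|g_z\|$. Then (9) gives $\|g_z\|=\mathcal O(\rho/R)$, and

$$\Big\|z-\sum_tY_tp_t\Big\|=\mathcal O(\rho/R). \tag{12}$$

**The block $w$.** Let $y_t=\partial_1\psi(q_t)$, so that $g_w=\rho U(Y-y)$. By (9),

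$$\tfrac12R^2\|y-Y\|\le5+\sum_t(y_t-Y_t)w_t. \tag{13}$$

Let $\mathcal A=\{t:\|q_t\|\ge1\}$ and $\delta=\mathbf 1_{\mathcal A}-Y$. By (8), $y_t=1$ on $\mathcal A$. Off $\mathcal A$, we have $|y_t|\le5e_t$ and $|w_t|\le2\eta e_t$. With (11), this yields

$$\|y-\mathbf 1_{\mathcal A}\|=\mathcal O(R^{-2}),\qquad\sum_t|(1-y_t)w_t|=\mathcal O(\eta\sqrt N\|e\|)=\mathcal O(1). \tag{14}$$

Next, $m_N\le H(x')$ and (10) imply

$$\sum_t(1-Y_t)\big(\rho w_t-\langle p_t,z\rangle\big)=m_N-\sum_t\lambda_tm_t\le5\rho .$$

Since $Y_t(1-Y_t)\le|\delta_t|$, relations (4) and (12) give

$$\sum_t(1-Y_t)\langle p_t,z\rangle\le\rho^2\sum_tY_t(1-Y_t)+\rho^3N+\mathcal O(\rho/R)\le\rho\|\delta\|+\mathcal O(\rho).$$

Therefore $\sum_t(1-Y_t)w_t\le\|\delta\|+\mathcal O(1)$. Substituting this and (14) into (13) gives $\tfrac12R^2\|\delta\|\le\|\delta\|+\mathcal O(1)$. Hence $\|\delta\|=\mathcal O(R^{-2})$.

**Conclusion.** Fix $R$ large. Then $\|\delta\|<1/2$, so $\mathcal A=\{t:Y_t>1/2\}$. As $Y$ is nonincreasing, $\mathcal A=\{1,\dots,t^*\}$ for some $0\le t^*\le N$. By (4) and (12),

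$$\|z-P_{t^*}\|=\mathcal O(\rho/R)\le\rho/8,$$

so $\chi_{t^*}(z)=1$. If $t^*<N$, then $\|q_{t^*+1}\|<1$, which forces $e_{t^*+1}\ge1$ and contradicts (11). Thus $t^*=N$. □

## C. PROOF OF LEMMA 2

Call a random vector $X$ *subgaussian* if $\mathbb Ee^{\langle v,X-\mathbb EX\rangle}\le e^{\|v\|^2/2}$ for all $v$. A standard Gaussian on an affine subspace, conditioned on a convex set of positive measure, is subgaussian. Indeed, all its exponential tilts have covariance at most $I$, by the Brascamp–Lieb inequality [19].

For a subgaussian $X$ and an event $E$, Jensen's inequality gives

$$\|\mathbb E[X\mid E]-\mathbb EX\|\le\sqrt{2\log(1/\Pr E)} . \tag{15}$$

**Step 1: the posterior.** Fix a sequence $\mathbf j\in\{1,\dots,N\}^k$. Run the algorithm with the $i$-th answer replaced by $(o_{\mathbf j_i}+\langle b_{\mathbf j_i},z\rangle,\ \mathbf j_i)$. Extend the algorithm arbitrarily to inconsistent histories.

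This run makes $k$ adaptive linear measurements of $\mathbf b=(b_1,\dots,b_N)$, each within one block. Let $V_{\mathbf j}$ be the span of the measured directions. Gram–Schmidt orthogonalization shows two things:

- $\|\Pi_{V_{\mathbf j}}\mathbf b\|^2$ is stochastically dominated by a chi-squared variable with $k$ degrees of freedom;
- given the measurements, the component of $\mathbf b$ in $V_{\mathbf j}^\perp$ is standard Gaussian.

Given the measurements, the event that $\mathbf j$ is the true index sequence $\mathbf J$ is an intersection of half-spaces, each involving one block. Let $\pi_{\mathbf j}$ be its conditional probability. It follows that, given $\mathcal F_k$, the vectors $b_j$ are independent and subgaussian. This proves the tail bound.

**Step 2: the individual means.** Let $\mu_j=\mathbb E[b_j\mid\mathcal F_k]$. By (15),

$$\sum_j\|\mu_j\|^2\le\|\Pi_{V_{\mathbf J}}\mathbf b\|^2+2\log(1/\pi_{\mathbf J}).$$

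Summing over the $N^k$ possible sequences gives

$$\mathbb E[1/\pi_{\mathbf J}]\le N^k,\qquad\mathbb E\exp\big(\|\Pi_{V_{\mathbf J}}\mathbf b\|^2/4\big)\le N^k2^{k/2}.$$

By Jensen's inequality,

$$\sum_j\mathbb E\|\mu_j\|^2\le8k\log N. \tag{16}$$

**Step 3: the means do not align.** Condition on the history before some query. Let $F_j$ be the conditional distribution function of $o_j+\langle b_j,z\rangle$. This variable is either constant or has a density. Let $(M,J)$ be the answer.

For $j\ne J$, the answer conditions $b_j$ on an event of probability $F_j(M)$. Ties do not affect this, by the dichotomy just noted. Write $L_j=-\log F_j(M)$, and let $\Delta\mu_j$ be the change in the conditional mean. We claim that

$$\|\Delta\mu_j\|\le4L_j\sqrt{\log N}+2/N\qquad(j\ne J). \tag{17}$$

If $F_j(M)\le1/2$, this follows from (15). Otherwise put $p=1-F_j(M)\le L_j$. Applying (15) to the complementary event gives $\|\Delta\mu_j\|\le2p\sqrt{2\log(1/p)}$. This is at most $4L_j\sqrt{\log N}$ when $p\ge N^{-2}$, and at most $2/N$ otherwise.

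By independence, $\prod_jF_j$ is the distribution function of $M$. Hence $\Pr(\sum_jL_j\ge r)\le e^{-r}$, and $\mathbb E(\sum_jL_j)^2\le2$. By (17),

$$\mathbb E\Big\|\sum_{j\ne J}\Delta\mu_j\Big\|^2\le64\log N+8\le72\log N .$$

The increment of the martingale $(S_i)$ at this query therefore satisfies

$$\mathbb E\|\Delta S\|^2\le2\sum_j\mathbb E\|\Delta\mu_j\|^2+144\log N .$$

Sum over the $k$ queries. Orthogonality of martingale increments and (16) give $\mathbb E\|S_k\|^2\le160k\log N$. □

## D. PROOF OF THEOREM 2

Take $N=\lfloor(C_0\epsilon)^{-2}\rfloor$ and use the coordinates of Section 4. Each of the four vector blocks of a query then has norm at most $3R^3$. Treat the output as one final objective query.

On the random instance, an algorithm as in the theorem succeeds with probability at least $0.99/2$. We show that, with too small a budget, it succeeds with probability at most $1/4$ for each fixed value of its random seed.

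### D.1. Later Stages Are Invisible

Let $f^t$ and $h^t$ be obtained from (6) and (5) by keeping only stages $1,\dots,t$. Neither depends on later stages, and $f^t$ does not depend on $b_{t,1},\dots,b_{t,N}$.

We use two terms:

- A point *opens* stage $i$ if $\|z-P_i\|\le\rho/4$.
- A point is *blind* to stage $i$ if $|w_i|$, $|s_i|$ and all $|\langle b_{i,j},z\rangle|$ and $|\langle a_{i,j},\omega\rangle|$ are at most $\rho^3/(12R)$.

By Lemma 1, on $\mathcal E$ a successful output opens stage $N$.

**Fact 1.** *If $x$ is blind to every stage $i>t$, then $h=h^t$ near $x$. If it also opens no stage $i\ge t$, then $f=f^t$ near $x$.*

To see this, note that averaging gives

$$\max_j\big(\ell_{t,j}-2t\rho^3-j\rho^5\big)\ge m_t-(2t+1)\rho^3 .$$

For $i>t$, blindness gives

$$\ell_{i,j}-2i\rho^3<m_t+(i-t)\rho^3-2i\rho^3\le m_t-(2t+1)\rho^3 .$$

So no later piece attains the maximum. Also $\|q_i\|<\rho^2/8$, so $\tilde\psi(q_i)$ vanishes near $x$. If $x$ opens no stage $i\ge t$, the omitted factors $\chi_i$ vanish near $x$ as well.

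**Fact 2.** *On $\mathcal E$, a point that opens stage $i$ satisfies*

$$\Big\langle p_i,\ \frac{z-P_{i-1}}{\|z-P_{i-1}\|}\Big\rangle\ge0.4\rho. \tag{18}$$

Indeed, $\|p_i\|\ge0.9\rho$, and $z-P_{i-1}$ is within $\rho/4$ of $p_i$.

Suppose a query depends only on the stages before $i$. By Gaussian tail bounds, it fails to be blind to stage $i$ with probability at most $8Ne^{-c_1d/N^3}$, for an absolute $c_1>0$. It satisfies (18) with probability at most $e^{-0.08d}$.

### D.2. Part (a)

**An ideal run.** Maintain a counter $t$, initially $1$, and answer constraint queries using $h^t$. When an objective query opens stage $t$, increase the counter, and stop if it exceeds $N$. Answer each objective query using $f^t$ for the updated counter.

The queries submitted while the counter is below $i$ depend only on the stages before $i$. Take a union bound over stages and queries. Since $d$ exceeds a large multiple of $N^3\log(NQ)$, the following holds with probability at least $0.95$: the event $\mathcal E$ occurs, and for every $i$ all these queries are blind to stage $i$ and do not open it.

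On this event, Fact 1 shows that the ideal and real runs coincide until the ideal run stops. Success then requires all $N$ stages to be opened in order.

**The cost of a stage.** Put $k=\lfloor10^{-5}Nd/\log N\rfloor$. Call stage $t$ *cheap* if the counter reaches $t$ and then passes it after at most $k$ further constraint queries.

Condition on all earlier stages and on $u_t,u_t',a_{t,1},\dots,a_{t,N}$. These determine whether the counter reaches $t$, and the run up to that moment. Continue the run with the counter frozen at $t$. This agrees with the ideal run until stage $t$ is opened.

In the frozen run, objective answers carry no information about the $b_{t,j}$. Each constraint answer can be computed from one query of Lemma 2 to the vectors $\sqrt d\,b_{t,j}$. Doob's inequality gives

$$\Pr\Big(\max_{i\le k}\|S_i\|\ge0.2\sqrt{Nd}\Big)\le\frac{160\,k\log N}{0.04\,Nd}\le0.04 .$$

By (18), opening the stage requires a unit vector $v$, determined by the answers so far, with

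$$\Big\langle\sum_j\sqrt d\,b_{t,j},\,v\Big\rangle\ge0.4\sqrt{Nd}.$$

While $\|S_i\|<0.2\sqrt{Nd}$, Lemma 2 bounds the conditional probability of this by $e^{-0.02d}$ for each objective query. Hence

$$\Pr(\mathcal E\text{ holds and stage }t\text{ is cheap})\le0.04+(k+1)(Q+1)e^{-0.02d}\le0.1 .$$

**Total cost.** Suppose the algorithm makes at most $Nk/2$ constraint queries. Opening every stage then requires at least $N/2$ cheap stages. By Markov's inequality, this occurs together with $\mathcal E$ with probability at most $0.2$. The success probability is therefore at most $0.05+0.2=1/4$. Finally,

$$Nk/2=\Omega\big(n\epsilon^{-4}/\log(1/\epsilon)\big).$$

### D.3. Part (b)

Put $r_0=\lfloor N/100\rfloor$. The ideal run now has a state $(t,r)$ with $0\le r<r_0$, initially $(1,0)$. In state $(t,r)$, the revealed data are:

- all stages before $t$;
- the vectors $u_t$ and $u'_t$;
- the pairs $(b_{t,j},\,a_{t,j}-\bar a_t)$ for $j\le r$.

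After a round is submitted, reveal pair $r+1$. Answer the round using $f^t$ and the revealed pieces of $h$. Then move to state $(t,r+1)$, or to $(t+1,0)$ if $r+1=r_0$.

Consider a query made in state $(t,r)$. It is a function of the revealed data. Three estimates apply.

1. The bounds following (18) hold for every stage $i>t$.

2. For $j>r+1$, the differences $b_{t,j}-b_{t,r+1}$ and $a_{t,j}-a_{t,r+1}$ are jointly Gaussian with the revealed data and uncorrelated with them. They are therefore independent of the query. Thus $|\ell_{t,j}-\ell_{t,r+1}|<\rho^5$, except with probability $2e^{-c_2d/N^5}$ for an absolute $c_2>0$. The offsets $j\rho^5$ then put piece $j$ strictly below piece $r+1$.

3. On $\mathcal E$, the revealed part of $p_t$ has norm at most $2\sqrt r/N\le0.2\rho$. The remaining part is an independent centered Gaussian with covariance at most $\rho^2I/d$. By (18), the probability that $\mathcal E$ holds and the query opens stage $t$ is at most $e^{-0.02d}$.

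Now $d$ exceeds a large multiple of $N^5\log(NQ)$. Suppose the algorithm uses fewer than $Nr_0$ rounds before its output. By a union bound and Fact 1, with probability at least $0.95$ the event $\mathcal E$ holds, all ideal answers are correct, and the output does not open stage $N$. By Lemma 1, the algorithm then fails. Since $Nr_0=\Omega(\epsilon^{-4})$, this proves (b). □
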